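\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\title{Federated Bilevel Optimization Can Cost Less Than Its Lower Level Problem:\\ Tight Communication and Privacy Bounds under Higher-Order Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated bilevel algorithms repeatedly exchange vectors as large as the lower level model, even when the goal is to tune a few hyper-parameters. We study how much of this traffic is necessary. Let $p$ and $d$ be the upper and lower dimensions, and let $s$ be the order of smoothness, where $s=1$ is the usual assumption. We prove that, with many clients and $p$ at least logarithmic, every interactive protocol that finds a point with hyper-gradient norm at most $\epsilon$ sends
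\[
\Omega\big(p\,\epsilon^{-3}+d\,\epsilon^{-1-2/s}\big)
\]
bits. We give an algorithm, FedBiOEx, that attains this bound up to a constant for $s\le2$ in all such dimensions, and up to logarithmic factors for every $s$ when $p$ is polylogarithmic. Thus one extra derivative lowers the cost of the lower dimension from $d\epsilon^{-3}$ to $d\epsilon^{-2}$. With two extra derivatives, the whole bilevel problem can be polynomially cheaper than solving its lower level problem once to accuracy $\epsilon$. The same results hold for local privacy: with $M$ clients and concentrated privacy parameter $\rho$, the optimal hyper-gradient norm is $(p/(M\rho))^{1/3}+(d/(M\rho))^{s/(s+2)}$. The algorithm keeps several coarse copies of the lower level solution and cancels their bias by extrapolation.
\end{abstract}

\section{Introduction}
Bilevel optimization describes learning tasks in which one set of variables is judged by the model that it produces. Examples are the selection of regularization strengths and of weights for data sources. In Federated Learning (FL), the data that define both the model and its evaluation stay with many clients, whose messages should be short and should reveal little. The hyper-gradient is a nonlinear function of the clients' objectives, so it cannot be obtained by averaging local hyper-gradients. Li, Huang and Huang~\cite{li2023} resolve this with FedBiOAcc, which tracks the upper variable, the lower level solution and the solution of a linear system together. Two of these three variables have the dimension of the model, which may be far larger than the number of hyper-parameters. This leads to the question: \textit{How much must the clients reveal about the lower level problem in order to solve the upper level problem?}

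\begin{table}[t]
\centering
\caption{\textbf{Total client communication for reaching $\|\nabla h\|\le\epsilon$.} The first row counts real numbers and the others count bits. Regularity constants are fixed. Our lower bounds for bilevel problems hold for all protocols, with $M\gtrsim p\epsilon^{-2}$ and $p\gtrsim\log(Md/\epsilon)$. Our bounds also give the value of $M\rho$ needed under local privacy.}
\label{tab:1}
\medskip
\begin{tabular}{l|l|l|l}
\toprule
\textbf{Problem} & \textbf{Result} & \textbf{Smoothness} & \textbf{Cost}\\ \midrule
Global lower level & FedBiOAcc~\cite{li2023} & $s=1$ & $O(M(p+d)\epsilon^{-2})$\\
 & Theorems~\ref{thm:upper}, \ref{thm:lower} & $s=1$ & $\Theta(p\epsilon^{-3}+d\epsilon^{-3})$\\
 & Theorems~\ref{thm:upper}, \ref{thm:lower} & $s=2$ & $\Theta(p\epsilon^{-3}+d\epsilon^{-2})$\\
 & Theorems~\ref{thm:upper}, \ref{thm:lower} & $s\ge3$, polylogarithmic $p$ & $\tilde\Theta(\epsilon^{-3}+d\epsilon^{-1-2/s})$\\ \midrule
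Local lower levels & Corollary~\ref{cor:local} & any $s$ & $\Theta(p\epsilon^{-3})$\\ \midrule
One lower level solve & Proposition~\ref{prop:once} & any $s$ & $\Omega(d\epsilon^{-2})$\\ \bottomrule
\end{tabular}
\end{table}

Formally, $M$ clients wish to solve
\begin{equation}\label{eq:main}
\min_{x\in\R^p}\ h(x):=f(x,y_x),\qquad y_x=\arg\min_{y\in\R^d}g(x,y),
\end{equation}
where $f=\frac1M\sum_m f^{(m)}$, $g=\frac1M\sum_m g^{(m)}$, and client $m$ knows only $f^{(m)}$ and $g^{(m)}$. The function $g$ is strongly convex in $y$, and $h$ may be non-convex. Our answer is expressed by the quantity
\begin{equation}\label{eq:B}
B_s:=p\,\epsilon^{-3}+d\,\epsilon^{-1-2/s}.
\end{equation}

Its two terms have a simple origin. A descent path of slope $\epsilon$ has length $O(1/\epsilon)$. Along each unit of length, variance reduction maintains client averages with noise $\vartheta$ per coordinate at a cost of about $\vartheta^{-2}$ bits. The lower level solution is then wrong by $\vartheta\sqrt d$, and making this error at most $\epsilon$ costs $d\epsilon^{-3}$ in total. However, if the noise is Gaussian, the $p$-dimensional hyper-gradient fluctuates by only $\vartheta\sqrt p$. The rest of its error is bias, which extrapolation reduces to $(\vartheta\sqrt d)^s$. Making both quantities at most $\epsilon$ gives~\eqref{eq:B}.

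The \textbf{contributions} of this paper are as follows.
\begin{enumerate}
\item We give an algorithm that costs $O(B_s)$ for $s\le2$, and $B_s$ times $p^{O(s)}\log(1/\epsilon)$ in general. For $s\ge3$, large $d$ and small $p$, this is polynomially less than the $\Omega(d\epsilon^{-2})$ cost of computing a single $y_x$ to accuracy $\epsilon$.
\item We prove a lower bound of $\Omega(B_s)$ for every $s$. It allows arbitrary interaction, encodings and local computation, and it covers both bits and privacy.
\item We compare global and local lower level problems. Sharing the lower level problem among the clients is free, up to the factors above, exactly when $d\lesssim p\,\epsilon^{-2+2/s}$.
\end{enumerate}

\textbf{Notations.} Norms are Euclidean or operator norms. A point is $\epsilon$-stationary if $\|\nabla h(x)\|\le\epsilon$. The paper~\cite{li2023} bounds the squared norm, so its $\epsilon$ is our $\epsilon^2$. The letters $c,C$ and the symbols $O,\Omega,\Theta$ hide positive constants that depend only on $s$ and on the constants $\mu,L,\Delta$ below. Information is measured in nats.

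\section{Related Works}
Federated bilevel methods include FedNest~\cite{fednest}, FedBiOAcc~\cite{li2023} and SimFBO~\cite{simfbo}, and compressed methods are studied in~\cite{he2024}. Their analyses control the hyper-gradient error through the distance to the lower level solution, which must therefore be small. We use the three-variable formulation of~\cite{dagreou,li2023} and the recursive estimator SPIDER~\cite{spider}, but we leave that distance large. Oracle lower bounds are known for bilevel problems~\cite{chen2026}, for stochastic non-convex problems~\cite{arjevani} and for prescribed classes of compressors~\cite{huang2022}. Higher-order smoothness is known to improve the sample complexity of fully first-order bilevel methods~\cite{pan2026,wu2026}. Those results count oracle calls, whereas our question concerns the dimension dependence of arbitrary protocols.

Kornowski~\cite{kornowski} gives differentially private bilevel algorithms. Lowy and Liu~\cite{lowyliu} remove the dependence on $d$ when a trusted curator can solve the lower level problem non-privately. Theorem~\ref{thm:lower} shows that this is impossible under local privacy. For single-level problems, private versions of SPIDER attain the exponent $1/3$ in our first term~\cite{arora,lowy2023}. Information constraints have been studied for mean estimation~\cite{braverman} and convex optimization~\cite{acharya}.

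The closest conceptual predecessor is the estimation of a smooth functional of a high-dimensional Gaussian mean, where the optimal error is $\vartheta+(\vartheta\sqrt d)^s$~\cite{nemirovski,kz}. From that work we take bias reduction and the use of many disjoint bumps in a lower bound. Here the functional is itself distributed, is defined implicitly, and is queried along a path that depends on the noise. Richardson extrapolation has been used for stochastic gradient methods in~\cite{dieuleveut}. Our lower bound also draws on hidden-path constructions~\cite{vavasis,hy,bdn}, on hide-and-seek arguments~\cite{shamir}, and on reverse hypercontractivity~\cite{borell,mos} as a tool for converses~\cite{lhv}.

\section{Federated Bilevel Optimization}
\subsection{Assumptions and Cost Model}
Fix an integer $s\ge1$.
\begin{assumption}\label{as:1}
Each $g^{(m)}(x,\cdot)$ is $\mu$-strongly convex.
\end{assumption}
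\begin{assumption}[Smoothness of order $s$]\label{as:2}
We have $f^{(m)}\in C^{s+1}$ and $g^{(m)}\in C^{s+2}$. Moreover, $\|\nabla^jf^{(m)}\|\le L$ for $1\le j\le s+1$, and $\|\nabla^jg^{(m)}\|\le L$ for $2\le j\le s+2$.
\end{assumption}
\begin{assumption}\label{as:3}
We have $\|\nabla g^{(m)}-\nabla g^{(m')}\|\le L$ everywhere, $\|\nabla_yg(0,0)\|\le L$, and $h(0)-\inf h\le\Delta$.
\end{assumption}
For $s=1$ these are the regularity and heterogeneity conditions of~\cite{li2023}, with Lipschitz continuity written as a bound on the next derivative. The hierarchy in $s$ is the one used in~\cite{chen2026}.

A \emph{protocol} has public randomness and a bounded number of steps. At each step the transcript so far selects a client, who appends a randomized message. Clients may compute anything from their own functions. Everyone sees the transcript $\Pi$, which includes the public randomness, and the output $\hat x$ is a function of $\Pi$. Thus the server's broadcasts are free. The protocol \emph{solves} the problem if $\hat x$ is $\epsilon$-stationary with probability at least $2/3$ on every instance.

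A protocol \emph{uses $B$ bits} if its messages are prefix-free binary strings of expected total length at most $B$ on every instance. It is \emph{$\rho$-private} if the whole transcript is $\rho$-zero-concentrated differentially private~\cite{bun} with respect to replacing one client's functions. This means that the R\'enyi divergence of each order $\alpha>1$ between the two transcript laws is at most $\alpha\rho$. No trusted party is involved.

\subsection{The FedBiOEx Algorithm}
Write $w=(y,u)\in\R^{2d}$ and define
\[
\Psi^{(m)}(x,w)=\big(\nabla_yg^{(m)},\ \nabla_{y^2}g^{(m)}u-\nabla_yf^{(m)}\big),\qquad
\Phi^{(m)}(x,w)=\nabla_xf^{(m)}-\nabla_{xy}g^{(m)}u,
\]
with all derivatives taken at $(x,y)$. Let $\Theta^{(m)}=(\Psi^{(m)},\Phi^{(m)})$, and drop the superscript for averages over clients. For each $e\in\R^{2d}$, the equation $\Psi(x,w)+e=0$ has a unique solution $w(x,e)$. The hyper-gradient is $\nabla h(x)=\Phi(x,w(x,0))$.

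The algorithm runs $s$ \emph{trackers}. Tracker $j$ holds an estimate of $\Psi$ whose error $e_j$ is large but nearly Gaussian, with scale proportional to $j$. It drives this estimate almost to zero, and so it computes $w(x,e_j)$ accurately without knowing $e_j$. A fixed linear combination of the values $\Phi(x,w(x,e_j))$ then extrapolates to $e=0$.

For a large constant $A$ and small constants $c_0,c_1$, set
\begin{gather*}
q=\lceil s/2\rceil,\qquad K=\binom{p+q-1}{q-1},\qquad \delta=\frac{c_1\epsilon}{K^2},\qquad \ell=\delta^{1/q},\\
R=\lfloor1/\ell\rfloor,\qquad b=\lceil\ell/\delta^2\rceil,\qquad
\vartheta=c_0\min\Big\{\frac{\delta}{\sqrt p},\frac{\delta^{1/s}}{\sqrt{p+d}}\Big\}.
\end{gather*}

All communication goes through one operation, $\mathrm{Round}_j(v^{(m)},S)$. It has $N$ participants. In the \emph{compressed version}, these are $N=b$ clients sampled uniformly with replacement. In the \emph{private version}, they are all $N=M$ clients. Each participant projects its vector $v^{(m)}\in\R^{2d+p}$ onto the ball of radius $S$ and adds $\mathcal N(0,Nj^2S^2\vartheta^2\ell^{-1}I)$ noise. The operation returns the average of the results. In the compressed version, each noisy vector is transmitted exactly by channel simulation (Proposition~\ref{prop:tools}(c)).

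\begin{algorithm}[t]
\caption{Tracker $j$, with state $(x,w,V)$, where $V=(V_\Psi,V_\Phi)$ estimates $\Theta(x,w)$}
\label{alg:tracker}
\begin{algorithmic}[1]
\STATE \textbf{Refresh:} set $V$ to the sum of $R$ calls of $\mathrm{Round}_j(\Theta^{(m)}(x,w)/R,\,A/R)$.
\STATE \textbf{Initialization:} set $x=0$, $w=0$. Repeat $\lceil A\log(1/\delta)\rceil$ times: Refresh, then $w\leftarrow w-V_\Psi/L$.
\STATE \textbf{On query $x'$} (queries are grouped into epochs of $R$):
\STATE If this query starts an epoch, Refresh and set $S=A\sqrt\ell$. Otherwise set $S=A\ell$.
\REPEAT
\STATE $w'=w-V_\Psi/L$
\STATE $V\leftarrow V+\mathrm{Round}_j\big(\Theta^{(m)}(x',w')-\Theta^{(m)}(x,w),\,AS\big)$
\STATE $(x,w)\leftarrow(x',w')$ and $S\leftarrow(1-\frac{\mu}{4L})S$
\UNTIL{$S\le\delta$}
\STATE Return $V_\Phi$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Federated Bilevel Optimization with Extrapolation (\textbf{FedBiOEx})}
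\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize trackers $1,\dots,s$. Set $x=0$, $I=\lceil\ell/\delta\rceil$, $\eta=\ell/(2I)$ and $T=\lceil40\Delta/(\epsilon\ell)\rceil$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Query all trackers at the $K$ points $x+\frac{\ell}{2q}\alpha$, where $\alpha\in\mathbb Z_{\ge0}^p$ and $\sum_i\alpha_i\le q-1$.
\STATE At each point form $\nu=\sum_{j=1}^s(-1)^{j-1}\binom sjV_\Phi^{[j]}$, where $V_\Phi^{[j]}$ is the answer of tracker $j$.
\STATE Let $P_t$ be the polynomial of degree at most $q-1$ that interpolates these values.
\STATE Repeat $I$ times: record $x$, then set $x\leftarrow x-\eta P_t(x)/\|P_t(x)\|$, with $0/0=0$.
\ENDFOR
\STATE Output a uniformly random recorded point.
\end{algorithmic}
\end{algorithm}

\textbf{Comparison with FedBiOAcc.} For $s\le2$ we have $K=I=1$, and Algorithm~\ref{alg:main} is normalized hyper-gradient descent. It takes $O(\epsilon^{-2})$ rounds, as FedBiOAcc does. For $s=2$, its lower level iterates need only be $O(\sqrt\epsilon)$-accurate, and each message has $O(p+d\epsilon)$ bits. For $s\ge3$, the noise changes too much between queries to be tracked with steps of length $\epsilon$. Interpolation lets the algorithm take longer steps between queries.

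\subsection{Convergence Analysis}
\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold, $\epsilon\le c$, and $p+d\ge C\log(1/\epsilon)$. Let $\Gamma=1$ for $s\le2$, and $\Gamma=p^{5(q-1)}\log(p/\epsilon)$ for $s\ge3$. Both versions of FedBiOEx solve~\eqref{eq:main}. The compressed version uses $O(\Gamma B_s)$ bits. The private version is $\rho$-private whenever $M\rho\ge C\,\Gamma B_s$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mu=1/2$, $L=2$ and $\Delta=1$. Suppose $\epsilon\le c$, $M\ge Cp\epsilon^{-2}$, and $p\ge C\log(Md/\epsilon)$. Consider a protocol that solves~\eqref{eq:main} under Assumptions~\ref{as:1}--\ref{as:3}. If it uses $B$ bits, then $B\ge cB_s$. If it is $\rho$-private, then $M\rho\ge cB_s$.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Solving $M\rho=B_s$ for $\epsilon$ gives the optimal hyper-gradient norm under local privacy:
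\begin{equation}\label{eq:rate}
\Big(\frac{p}{M\rho}\Big)^{1/3}+\Big(\frac{d}{M\rho}\Big)^{s/(s+2)}.
\end{equation}
This holds up to a factor $O(\Gamma)$ when $\rho\le1$, $p\ge C\log(Md)$, and~\eqref{eq:rate} is below a small constant. In this range the condition $M\ge Cp\epsilon^{-2}$ is automatic.

For comparison, we record the familiar cost of distributed mean estimation~\cite{braverman} in our model.

\begin{proposition}\label{prop:once}
Take the constants of Theorem~\ref{thm:lower}, with $\epsilon\le c$, $d\ge C$ and $M\ge C\epsilon^{-2}$. Consider a protocol that, on every instance, outputs a point within $\epsilon$ of $y_0$ with probability $2/3$. It needs $\Omega(d\epsilon^{-2})$ bits. If it is $\rho$-private, it needs $M\rho=\Omega(d\epsilon^{-2})$.
\end{proposition}

Suppose $s\ge3$, $p$ is polylogarithmic in $1/\epsilon$, and $d\ge\epsilon^{-2+2/s}$. Then all of FedBiOEx costs an $\tilde O(\epsilon^{1-2/s})$ fraction of one such lower level solve. In this regime, no method that computes even one prescribed lower level solution to accuracy $\epsilon$ can be optimal.

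\section{Federated Bilevel Optimization with Local Lower Level Problems}
The second formulation in~\cite{li2023} gives each client its own lower level problem:
\begin{equation}\label{eq:local}
\min_{x\in\R^p}\ h(x):=\frac1M\sum_{m=1}^Mf^{(m)}(x,y_x^{(m)}),\qquad y^{(m)}_x=\arg\min_yg^{(m)}(x,y).
\end{equation}

\begin{corollary}\label{cor:local}
Under the conditions of Theorem~\ref{thm:lower}, the optimal number of bits for~\eqref{eq:local} is $\Theta(p\epsilon^{-3})$ for every $s$ and $d$. So is the optimal value of $M\rho$.
\end{corollary}
\begin{proof}
Client $m$ can evaluate $h^{(m)}(x)=f^{(m)}(x,y_x^{(m)})$ alone, and this function has bounded first and second derivatives. Apply Theorem~\ref{thm:upper} with $s=d=1$, upper functions $h^{(m)}$ and lower functions $y^2/2$. For the lower bound, Instance~U of Appendix~\ref{app:lower} has identical lower functions, so it is also an instance of~\eqref{eq:local}.
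\end{proof}

The term $d\epsilon^{-1-2/s}$ is therefore the price of a global lower level problem.

\section{Conclusion}
Smoothness does not reduce the cost of the upper dimension in federated bilevel optimization, but it reduces the cost of the lower dimension from $d\epsilon^{-3}$ to $d\epsilon^{-1-2/s}$. Our bounds match up to constants for $s\le2$. For $s\ge3$ they differ by the factor $\Gamma$, and the exact rate for polynomially large $p$ remains open, although the upper bound $O(B_2)$ still applies. We have not optimized the dependence on the condition number, the server's broadcasts, or the running time of channel simulation.

\begin{thebibliography}{99}\small
\bibitem{acharya} J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? NeurIPS, 2021.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
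\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
\bibitem{bdn} Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC, 2019.
\bibitem{borell} C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.
\bibitem{braverman} M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
\bibitem{bun} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{chen2026} L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.
\bibitem{dagreou} M. Dagr\'eou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
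\bibitem{dieuleveut} A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. Ann. Statist., 2020.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{he2024} Y. He, J. Hu, X. Huang, S. Lu, B. Wang, K. Yuan. Distributed bilevel optimization with communication compression. arXiv:2405.18858.
\bibitem{huang2022} X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.
\bibitem{hy} P. Hub\'a\v cek, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. SODA, 2017.
\bibitem{kz} V. Koltchinskii, M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. Ann. Inst. H. Poincar\'e Probab. Statist., 2021.
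\bibitem{kornowski} G. Kornowski. Differentially private bilevel optimization. arXiv:2409.19800.
\bibitem{lielgamal} C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
\bibitem{li2023} J. Li, F. Huang, H. Huang. Communication-efficient federated bilevel optimization with global and local lower level problems. NeurIPS, 2023. arXiv:2302.06701.
\bibitem{lhv} J. Liu, R. van Handel, S. Verd\'u. Second-order converses via reverse hypercontractivity. arXiv:1812.10129.
\bibitem{lowy2023} A. Lowy, A. Ghafelebashi, M. Razaviyayn. Private non-convex federated learning without a trusted server. AISTATS, 2023.
\bibitem{lowyliu} A. Lowy, D. Liu. Differentially private bilevel optimization: efficient algorithms with near-optimal rates. NeurIPS, 2025.
\bibitem{mos} E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. Geom. Funct. Anal., 2013.
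\bibitem{nemirovski} A. Nemirovski. Topics in non-parametric statistics. Saint-Flour lectures, Springer, 2000.
\bibitem{pan2026} L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
\bibitem{shamir} O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
\bibitem{fednest} D. A. Tarzanagh, M. Li, C. Thrampoulidis, S. Oymak. FedNest: federated bilevel, minimax, and compositional optimization. ICML, 2022.
\bibitem{vavasis} S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.
\bibitem{vershynin} R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
\bibitem{wu2026} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638.
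\bibitem{simfbo} Y. Yang, P. Xiao, K. Ji. SimFBO: towards simple, flexible and communication-efficient federated bilevel learning. NeurIPS, 2023.
\end{thebibliography}

\appendix

\section{Proof for the FedBiOEx Algorithm}\label{app:upper}
We choose $A$ first, then $c_0$, then $c_1$, and finally require $\epsilon$ to be small. We repeatedly use $\delta\le\ell$ and $\delta^{1/s}\le\sqrt\ell$.

\subsection{Hyper-Gradient Bias}
\begin{lemma}\label{lem:reg}
The following statements hold.
\begin{itemize}
\item[(a)] On $\R^p\times\{\|e\|\le1\}$, the map $w(x,e)$ is $C$-Lipschitz and its $u$-component has norm at most $C$. On this set, $\Phi(x,w(x,e))$ agrees with a function $F:\R^p\times\R^{2d}\to\R^p$ whose derivatives of orders $0,\dots,s$ are bounded by $C$.
\item[(b)] There is a norm $\|w\|_*=\|y\|+c\|u\|$ such that, for all $x,w$ and all $\|e\|\le1$,
\[
\big\|w-\tfrac1L(\Psi(x,w)+e)-w(x,e)\big\|_*\le\big(1-\tfrac\mu{2L}\big)\|w-w(x,e)\|_*.
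\]
\item[(c)] On any region where $\|u\|$ is bounded by a constant, $\Theta^{(m)}$ is $C$-Lipschitz and $\|\Theta^{(m)}(x,w)\|\le C(1+\|y-y_x\|)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $e=(e',e'')$ and $w(x,e)=(y^\circ,u^\circ)$. Then $\nabla_yg(x,y^\circ)=-e'$ and $u^\circ=(\nabla_{y^2}g)^{-1}(\nabla_yf-e'')$.

(a) Since $\|(\nabla_{y^2}g)^{-1}\|\le1/\mu$, implicit differentiation bounds the derivatives of $y^\circ$ of orders $1,\dots,s+1$. The chain rule then bounds the derivatives of $u^\circ$ and of $\Phi(x,w(x,e))$ of orders $0,\dots,s$ on $\|e\|\le2$. These are operator norm bounds and do not involve the dimensions. Multiplying by a smooth cutoff in $\|e\|$ gives $F$.

(b) The $y$-component on the left has norm at most $(1-\mu/L)\|y-y^\circ\|$. The $u$-component has norm at most $(1-\mu/L)\|u-u^\circ\|+(1+\|u^\circ\|)\|y-y^\circ\|$. Choose $c$ so that $c(1+\|u^\circ\|)\le\mu/(2L)$.

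(c) This follows from Assumption~\ref{as:2} and the bound $\|\nabla_yg^{(m)}(x,y)\|\le L+L\|y-y_x\|$.
\end{proof}

In particular, $\nabla h=F(\cdot,0)$ has bounded derivatives up to order $s$. Put $\gamma_j=(-1)^{j-1}\binom sj$. The next bound is uniform in $x$, which allows the query point to depend on the noise.

\begin{lemma}\label{lem:extra}
Let $G_j\sim\mathcal N(0,j^2\tau^2I_{2d})$ for $1\le j\le s$, and let $\mathcal X\subset\R^p$ be a fixed unit ball. Then
\[
\E\sup_{x\in\mathcal X}\Big\|\sum_{j=1}^s\gamma_jF(x,G_j)-\nabla h(x)\Big\|\le C\big((\tau\sqrt d)^s+\tau\sqrt p\big).
\]
\end{lemma}
\begin{proof}
For $s=1$, use $\|F(x,G_1)-F(x,0)\|\le C\|G_1\|$. Now let $s\ge2$.

For fixed $x$, put $\psi(t)=\E F(x,tG_1)$. Then $\|\psi^{(s)}\|\le C\E\|G_1\|^s\le C(\tau\sqrt d)^s$. The bias $\sum_j\gamma_j\psi(j)-\psi(0)$ is, up to sign, the $s$-th finite difference of $\psi$. It therefore obeys the same bound.

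For the fluctuation, fix $j$. For $x\in\mathcal X$ and $\|v\|\le1$, let $Z(x,v)=\langle v,F(x,G_j)-\E F(x,G_j)\rangle$. Since $F$ has bounded first and second derivatives, the function $e\mapsto\langle v,F(x,e)\rangle-\langle v',F(x',e)\rangle$ is Lipschitz with constant $C(\|x-x'\|+\|v-v'\|)$. By Proposition~\ref{prop:tools}(a), $Z$ has subgaussian increments of scale $C\tau$ on a bounded subset of $\R^{2p}$. As $Z(x,0)=0$, we get $\E\sup Z\le C\tau\sqrt p$. Sum over $j$.
\end{proof}

\subsection{Lower Problem Tracking Error}
The radii $S_i$ used in the rounds are deterministic and are the same for all trackers. Within one epoch,
\begin{equation}\label{eq:radii}
\sum_iS_i^2\le A^2/R+CA^4\ell+CA^4R\ell^2\le CA^4\ell.
\end{equation}

Let $J=1+\log(\ell/\delta)$. An ordinary query takes $O(J)$ rounds. The first query of an epoch takes $O(R+\log(1/\delta))=O(R)$ rounds. Initialization takes $O(R\log(1/\delta))=O(KT)$ rounds. So the total number of rounds is
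\begin{equation}\label{eq:rounds}
O(KTJ)=O\big(KJ/(\epsilon\ell)\big),
\end{equation}
which is polynomial in $1/\delta$.

The \emph{noise} of a round is its output minus the average of all $M$ projected vectors. It is the sum of a Gaussian part and a sampling part. The Gaussian part is independent of the past and has covariance $j^2S_i^2\vartheta^2\ell^{-1}I$. The sampling part is a sum of $b$ martingale differences of norm at most $2S_i/b$, and it vanishes in the private version.

Let $\mathcal E$ be the following event: for every tracker and every interval of its consecutive rounds, the total noise has norm at most $4sc_0(\sum_iS_i^2)^{1/2}$. Fix an interval. Since $\vartheta\sqrt{p+d}\le c_0\sqrt\ell$, the Gaussian part exceeds $3sc_0(\sum_iS_i^2)^{1/2}$ with probability at most $e^{-(2d+p)/2}$. By Proposition~\ref{prop:tools}(b), the sampling part exceeds $c_0(\sum_iS_i^2)^{1/2}$ with probability at most $2e^{-bc_0^2/8}$. We have $b\ge1/\delta$ and $\log(1/\delta)=O(\log(p/\epsilon))$. A union bound therefore gives $\PP(\mathcal E)\ge0.9$.

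\begin{lemma}\label{lem:track}
On $\mathcal E$, no projection changes its input. Whenever a tracker answers a query, its error $e=V_\Psi-\Psi(x,w)$ satisfies $\|e\|\le\sqrt\ell$ and $\|w-w(x,e)\|_*\le\delta$.
\end{lemma}
\begin{proof}
We use induction over the rounds. In this proof, $C$ does not depend on $A$ or $c_0$. While no projection has been active, $V-\Theta(x,w)$ is the total noise since the latest refresh began. By~\eqref{eq:radii}, its norm is at most $\sqrt\ell$ if $c_0$ is small.

Initially $\|w-w(0,0)\|_*\le C$. By Lemma~\ref{lem:reg}(b), each initialization step multiplies this distance by at most $1-\mu/(2L)$ and adds at most $C\sqrt\ell$. The distance stays bounded, so Lemma~\ref{lem:reg}(c) shows that the refresh projections are inactive for large $A$. After initialization,
\begin{equation}\label{eq:inv}
\|w-w(x,0)\|_*\le C\sqrt\ell.
\end{equation}
By Lemma~\ref{lem:reg}(a), the conclusion of the present lemma also implies~\eqref{eq:inv} after each query. Hence every later refresh has inactive projections and leaves $\|w-w(x,e)\|_*\le C\sqrt\ell\le A\sqrt\ell$.

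Consecutive queries in Algorithm~\ref{alg:main} are at most $\ell$ apart. Thus each query enters its loop with
\[
\|w-w(x,e)\|_*\le S\le1,\qquad\|x'-x\|\le S/A.
\]
Under these conditions $\|w'-w\|_*\le2S$. Every client's increment then has norm at most $CS\le AS$, so its projection is inactive. The new error $e^+$ satisfies $\|e^+-e\|\le4sc_0AS$. By Lemma~\ref{lem:reg}(a,b),
\[
\|w'-w(x',e^+)\|_*\le\big(1-\tfrac\mu{2L}\big)S+CS/A+Cc_0AS\le\big(1-\tfrac\mu{4L}\big)S.
\]
Later iterations have $x'=x$, so both conditions persist until $S\le\delta$.
\end{proof}

\begin{lemma}\label{lem:oracle}
For each query, with query point $x$, the extrapolated answer satisfies $\E[\|\nu-\nabla h(x)\|\mathbf 1_{\mathcal E}]\le C\delta$.
\end{lemma}
\begin{proof}
Condition on the history before the current epoch. Since $R\ell\le1$, the query lies in a unit ball determined by that history. Let $(G_j,G_j')\in\R^{2d}\times\R^p$ and $W_j$ be the Gaussian and sampling noise accumulated by tracker $j$ in this epoch. The Gaussian noise has covariance $j^2\tau^2I$, where $\tau^2=\vartheta^2\ell^{-1}\sum_iS_i^2\le C\vartheta^2$ is deterministic. Also $\E\|W_j\|^2\le C\ell/b\le C\delta^2$.

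On $\mathcal E$, Lemmas~\ref{lem:track} and~\ref{lem:reg} give
\[
\|V_\Phi^{[j]}-F(x,G_j)\|\le C\delta+C\|W_j\|+\|G_j'\|.
\]
The right side has expectation at most $C\delta$, because $\vartheta\sqrt p\le\delta$. Now apply Lemma~\ref{lem:extra} and use $(\vartheta\sqrt d)^s\le\delta$.
\end{proof}

\subsection{Descent Lemma}
\begin{lemma}\label{lem:descent}
The output satisfies $\E[\|\nabla h(\hat x)\|\mathbf 1_{\mathcal E}]\le\epsilon/10$.
\end{lemma}
\begin{proof}
Let $x_t$ be the point at the start of iteration $t$. Newton's interpolation formula is
\[
P_t\big(x_t+\tfrac\ell{2q}z\big)=\sum_{|\alpha|\le q-1}\ \prod_{i=1}^p\binom{z_i}{\alpha_i}\,(\mathsf D^\alpha\nu)(0),
\]
where $\mathsf D^\alpha$ denotes forward differences on the lattice of query points. It reproduces polynomials of degree at most $q-1$. For $\|z\|\le q$, its norm is at most $CK$ times the largest norm of the interpolated values.

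On the ball of radius $\ell/2$ around $x_t$, the map $\nabla h$ is within $C\ell^q=C\delta$ of its Taylor polynomial of degree $q-1$. Let $E_t$ be the supremum of $\|P_t-\nabla h\|$ on this ball. Bounding the largest of the $K$ query errors by their sum, Lemma~\ref{lem:oracle} gives $\E[E_t\mathbf 1_{\mathcal E}]\le CK^2\delta=Cc_1\epsilon$.

The $I$ inner steps stay in this ball. Since $\nabla h$ is $C$-Lipschitz, each step $x\to x^+$ satisfies
\[
h(x^+)\le h(x)-\eta\|\nabla h(x)\|+2\eta E_t+C\eta^2.
\]
Sum over all $TI$ steps and divide by $TI\eta=T\ell/2$. As $\eta\le\delta$, the required expectation is at most $2\Delta/(T\ell)+Cc_1\epsilon\le\epsilon/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
By Lemma~\ref{lem:descent} and Markov's inequality, the failure probability is at most $0.2$.

In the compressed version, a participant's noisy vector has relative entropy at most $\ell/(2b\vartheta^2)$ from the centered Gaussian with the same covariance. By Proposition~\ref{prop:tools}(c), a round uses $O(\ell/\vartheta^2+b)=O(\ell/\vartheta^2)$ bits in expectation. In the private version, projection bounds the sensitivity by $2S$ on all inputs. By Proposition~\ref{prop:tools}(d), each round has privacy parameter at most $2\ell/(M\vartheta^2)$.

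By~\eqref{eq:rounds}, both the number of bits and $M$ times the total privacy parameter are at most
\[
\frac{CKJ}{\epsilon\vartheta^2}\le CK^5J\big(p\epsilon^{-3}+d\epsilon^{-1-2/s}\big).
\]
For $s\le2$ we have $K=J=1$. In general $K\le Cp^{q-1}$ and $J\le C\log(p/\epsilon)$. \qed

\section{Proof for the Lower Bound}\label{app:lower}
We build a path with $k\asymp1/\epsilon$ links such that every stationary point identifies the last link. The clients hide the path in random tables. We show that a protocol which spends too little information on one link cannot find anything beyond it. Auxiliary notation in this appendix is independent of Appendix~\ref{app:upper}.

A protocol has \emph{budget} $B$ if $I(X;\Pi)\le B$ whenever the inputs $X=(X_1,\dots,X_M)$ are independent and finitely supported. A protocol that uses $B$ bits has budget $B$. A $\rho$-private protocol has budget $M\rho$, because
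\[
I(X;\Pi)\le\sum_mI(X_m;\Pi\mid X_{-m})\le M\rho.
\]
It therefore suffices to bound the budget.

For each $n$, fix a code $\cC_n\subset\{\pm n^{-1/2}\}^n$ with $|\cC_n|\ge e^{n/8}$ and pairwise inner products at most $1/2$. A greedy choice works by Hoeffding's inequality. Fix a smooth nonincreasing function $\beta$ with $\beta=1$ on $(-\infty,1]$ and $\beta=0$ on $[2,\infty)$.

\subsection{A Path without Other Stationary Points}
Fix a smooth function $\psi$ with $\psi=0$ on $(-\infty,0.9]$, $\psi=1$ on $[0.95,\infty)$, and $\psi'>0$ in between. For $0<r\le1/20$, put
\[
m_0(\tau)=\int_0^\tau\big(1-\beta(4t/r)\big)\,dt,\qquad m_1(\tau)=\int_0^\tau\big(1-\beta(4t/r)\big)\beta(t)\,dt.
\]
For $v\in\cC_n$ and $x\in\R^n$, write $\tau=\|x\|$ and $\zeta=\langle v,x\rangle/\tau$. Define
\[
W_v(x)=4m_1(\tau)\psi(\zeta),\quad V_v(x)=m_0(\tau)-W_v(x),\quad\phi_v=\beta(2V_v+3),\quad\gamma(x)=\beta(\tau/r)\,x.
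\]
The function $V_v$ is a funnel toward the origin, with a narrow descending cone in direction $v$. The function $\phi_v$ detects arrival at the bottom of that cone. Subtracting a multiple of $\langle v,\gamma\rangle$ opens a gate from the origin into the cone.

All these functions are smooth. Both $W_v$ and $\phi_v$ are supported in $\{\zeta\ge0.9\}$, and these cones are disjoint for distinct $v$. On the support of $\phi_v$ we have $1/8\le\tau\le9$. For $j\ge1$, the $j$-th derivatives of $m_0(\|x\|)$, $W_v$ and $\gamma$ are at most $C_jr^{1-j}$, and those of $\phi_v$ are at most $C_j$. Also $0\le W_v\le8$ and $\|\gamma\|\le2r$. Fix $\lambda_0>0$ with $2\lambda_0\sup_{t\ge0}|(t\beta(t))'|\le1/4$.

\begin{lemma}\label{lem:register}
There is an absolute constant $c_*>0$ with the following property. Let $0\le\lambda\le2\lambda_0$ and $a\ge0$, and suppose
\[
\big\|\nabla\big(V_v-\lambda\langle v,\gamma\rangle-a\phi_v\big)(x)\big\|<c_*.
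\]
Then either $\phi_v(x)=1$, or $\phi_v(x)=0$ and $\lambda<\lambda_0$.
\end{lemma}
\begin{proof}
On the support of $\phi_v$, the map $\gamma$ vanishes and $-a\nabla\phi_v$ is a nonnegative multiple of $\nabla V_v$. So we may take $a=0$. The radial derivative and the norm of the tangential gradient are
\[
\partial_\tau=m_0'-4m_1'\psi-\lambda\zeta\,(t\beta(t))'\big|_{t=\tau/r},\qquad
\partial_\perp=\Big(\frac{4m_1\psi'}{\tau}+\lambda\beta(\tau/r)\Big)\sqrt{1-\zeta^2}.
\]
If $\tau\ge2$, then $\partial_\tau=1$. If $r\le\tau\le2$, then $m_0'=1$ and $m_1/\tau\ge0.4$, and there are four cases.
\begin{itemize}
\item If $\psi\le1/8$, then $\partial_\tau\ge1/4$.
\item If $1/8\le\psi\le7/8$, then $\partial_\perp$ is at least a positive absolute constant.
\item If $\psi\ge7/8$ and $\tau\le1$, then $\partial_\tau\le-2$.
\item If $\psi\ge7/8$ and $\tau\ge1$, then $V_v\le2-3.5\cdot0.95<-1$, so $\phi_v=1$.
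\end{itemize}
It remains to treat $\tau\le r$, where $\phi_v=0$. Suppose $\lambda\ge\lambda_0$. If $|\zeta|\le0.95$, then $\partial_\perp\ge0.3\lambda_0$. If $\zeta\ge0.95$, then $\partial_\tau=-3m_0'-\lambda\zeta\le-0.95\lambda_0$. If $\zeta\le-0.95$, then $\partial_\tau=m_0'-\lambda\zeta\ge0.95\lambda_0$. At the origin the gradient is $-\lambda v$.
\end{proof}

Let $\sigma$ be small, $k=\lfloor1/\sigma\rfloor$ and $n=\lfloor(p-1)/3\rfloor$. Split the upper variable into a clock $z\in\R$ and three registers $x^0,x^1,x^2\in\R^n$. Remaining coordinates are unused. Layer $t\in\{0,\dots,k\}$ uses the register $x^{[t]}=x^{t\bmod3}$.

Let $I_0=(-\infty,0]$, $I_k=[k,\infty)$, and $I_t=\{t\}$ otherwise. Choose the following smooth functions of $z$, with derivatives of each positive order bounded independently of $k$.
\begin{itemize}
\item A partition of unity $(\chi_t)$, where $\chi_t$ vanishes at distance at least $1$ from $I_t$.
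\item Cutoffs $\omega_t\in[0,1]$, equal to $1$ within distance $1$ of $I_t$ and to $0$ beyond distance $1.2$. Define $\tilde\omega_t$ in the same way with distances $1.2$ and $1.4$.
\item A nondecreasing depth $A$, with $A=0$ on $(-\infty,-1]$, $A'=2$ on $[0,k]$, and $A\le2k+4$.
\item A function $U$ with $U(0)=0$, $U'=A'-1$ for $z\le0$, and $U'=1$ for $z\ge0$.
\end{itemize}
Given keys $v_0,\dots,v_k\in\cC_n$, write $\phi_t=\phi_{v_t}(x^{[t]})$, $\phi_{-1}=1$ and $\phi_{k+1}=0$. For a small constant $c_2$, define
\[
H=U-A\sum_t\chi_t\phi_t+c_2\Big[\sum_{i=0}^2m_0(\|x^i\|)-\sum_t\omega_t\Big(W_{v_t}(x^{[t]})+\lambda_0(\phi_{t-1}+\phi_{t+1})\langle v_t,\gamma(x^{[t]})\rangle\Big)\Big].
\]

\begin{lemma}\label{lem:path}
There are absolute constants $c_2,c_3,r_0>0$ such that, for $r\le r_0$, the inequality $\|\nabla H(x)\|<c_3$ implies $\phi_{v_k}(x^{[k]})=1$. In particular, such a point determines $v_k$.
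\end{lemma}
\begin{proof}
The $z$-derivative of the bracket is bounded. Choose $c_2$ so that its contribution to $\partial_zH$ is at most $1/2$ in absolute value.

Suppose $z$ is within distance $1$ of $I_t$. Then $\omega_t=1$, and $\omega_{t'}=\chi_{t'}=0$ for every other layer $t'$ that uses the same register. The gradient of $H/c_2$ in $x^{[t]}$ is the gradient in Lemma~\ref{lem:register}, with $\lambda=\lambda_0(\phi_{t-1}+\phi_{t+1})$ and $a=A\chi_t/c_2$, plus terms from the gates of other layers. These extra terms are $O(r)$ because $\|\gamma\|\le2r$. For small $r_0$ and $c_3$, we conclude that $\phi_t\in\{0,1\}$, and that $\phi_t=1$ if either $\phi_{t-1}=1$ or $\phi_{t+1}=1$.

If $z\le0$, this gives $\phi_0=1$, and so $\partial_zH\le-1/2$. If $z\in[t,t+1]$ with $0\le t<k$, it gives $\phi_t=\phi_{t+1}\in\{0,1\}$, and so $|\partial_zH-(1-2\phi_t)|\le1/2$. If $z\ge k$ and $\phi_k=0$, then $\partial_zH\ge1/2$. Each case contradicts $\|\nabla H\|<c_3$. Only $z\ge k$ with $\phi_k=1$ remains.
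\end{proof}

\subsection{Distributing the Path}
A \emph{sign vector with mean $\alpha v$} is a random element of $\{\pm n^{-1/2}\}^n$ with independent coordinates and that mean. Fix $v_0$, and draw $v_1,\dots,v_k$ independently and uniformly from $\cC_n$. Given the keys, all the entries below are independent, both within and across clients.

For each $t$ and each $v\in\cC_n$, a client holds a \emph{cell}. It consists of a sign $b_{t,v}$ and two sign vectors $P^+_{t,v}$ and $P^-_{t,v}$, which we call pointers. A cell with $v\ne v_t$ is uniform. The cell $(t,v_t)$ is \emph{planted}: it has $b_{t,v_t}=1$, and $P^\pm_{t,v_t}$ has mean $\alpha v_{t\pm1}$. The client's upper function is
\begin{align*}
f^{(m)}=c_4\sigma\Big\{&U+c_2\sum_im_0(\|x^i\|)-c_2\lambda_0\omega_0\langle v_0,\gamma(x^0)\rangle
-\sum_{t,v}b_{t,v}\big(A\chi_t\phi_v(x^{[t]})+c_2\omega_tW_v(x^{[t]})\big)\\
&-\frac{c_2\lambda_0}{\alpha}\sum_{t,v,\pm}\omega_{t\pm1}\,\phi_v(x^{[t]})\,\big\langle P^\pm_{t,v},\gamma(x^{[t\pm1]})\big\rangle\Big\}.
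\end{align*}
Pointers and terms with $t\pm1\notin\{0,\dots,k\}$ are omitted. Given the keys, this function has mean $c_4\sigma H$. We use two versions of the construction.

\textbf{Instance U.} Take $r=r_0$, $\alpha=\sigma$ and $g^{(m)}=\|y\|^2/2$. Here the pointers are weak.

\textbf{Instance L} (used only when $d\ge p$). Take $r=\sigma^{1/s}$ and $\alpha=1/1000$. Here the pointers are strong, but each forward pointer is hidden at an unknown lower level solution. Split $y$ into three registers of dimension $n'=\lfloor d/3\rfloor\ge n$. Draw further keys $\theta_1,\dots,\theta_k$ independently and uniformly from $\cC_{n'}$. Each client holds sign vectors $\xi_t$ with mean $r\theta_t$, and
\[
g^{(m)}=\tfrac12\|y\|^2-c_5\sum_{t=1}^k\tilde\omega_t(z)\,\beta(\|y^{[t]}\|)\,\langle\xi_t,y^{[t]}\rangle.
\]
Each cell now has one forward pointer $P^+_{t,v,\theta}$ for every $\theta\in\cC_{n'}$. It has mean $\alpha v_{t+1}$ if $(v,\theta)=(v_t,\theta_{t+1})$, and is uniform otherwise. In $f^{(m)}$, replace $P^+_{t,v}$ by
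\begin{equation}\label{eq:needle}
\sum_{\theta\in\cC_{n'}}\beta\Big(8\Big\|\frac{y^{[t+1]}}{c_5r}-\theta\Big\|\Big)P^+_{t,v,\theta}.
\end{equation}
These bumps have disjoint supports, since codewords are at least $1$ apart.

\begin{lemma}\label{lem:instance}
For suitable constants $c_4,c_5$, every choice of the clients' entries satisfies Assumptions~\ref{as:1}--\ref{as:3} with $\mu=1/2$, $L=2$, $\Delta=1$. Let $\sigma=4\epsilon/(c_3c_4)$, and assume the conditions of Theorem~\ref{thm:lower}. With probability at least $0.99$, every $\epsilon$-stationary point satisfies $\phi_{v_k}(x^{[k]})=1$.
\end{lemma}
\begin{proof}
The perturbation in $g^{(m)}$ has derivatives of size $O(c_5)$ up to order $s+2$. A small $c_5$ therefore gives all the conditions on $g^{(m)}$.

At each point, only a bounded number of terms of $f^{(m)}$ are active. Since $\sigma A\le C$, the terms involving $A$ have bounded derivatives. In Instance~U, $r$ is constant and $\sigma/\alpha=1$, so the other terms also have bounded derivatives. In Instance~L, their $j$-th derivatives are at most $C\sigma r^{1-j}\le C$ for $1\le j\le s+1$. This includes the terms containing~\eqref{eq:needle}, because $\|\gamma\|\le2r$. Finally, $f^{(m)}\ge-Cc_4$ everywhere and $f^{(m)}(0,y)\le Cc_4$. A small $c_4$ gives the remaining conditions.

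Consider the signs, the pointers and the vectors $\xi_t$. In Instance~L, keep only the forward pointers with $\theta=\theta_{t+1}$. There are at most $4(k+1)2^n$ such entries. Since $M\ge Cp\epsilon^{-2}$, Proposition~\ref{prop:tools}(b) shows that, with probability $0.99$, all their client averages are within $c\sigma$ of their means. Here $c$ can be made as small as we wish.

In Instance~L, $y_x^{[t]}$ equals $c_5$ times the average of $\xi_t$ whenever $z$ is in the support of $\omega_t$. As $c\sigma\le r/8$, the sum~\eqref{eq:needle} then selects exactly $\theta=\theta_{t+1}$. Thus, in both instances, $h$ is the displayed formula for $f^{(m)}$ with averaged coefficients. Bounded overlap gives $\|\nabla h-c_4\sigma\nabla H\|\le Cc\,c_4\sigma\le c_3c_4\sigma/2$. Now apply Lemma~\ref{lem:path}.
\end{proof}

\subsection{Information Needed to Cross a Link}
For a transcript prefix $\pi$, the probability of $\pi$ given the inputs factors as $\prod_mF_m(\pi,X_m)$. Only the speaker's factor changes at each step. We write sums over prefixes. For continuous messages or public randomness, these are integrals against a dominating measure, which exists because our inputs range over a finite set.

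\begin{lemma}\label{lem:unread}
Let the inputs be independent. Suppose client $m$ holds independent uniform blocks $(T_v)_{v\in\cC}$, independent of its other data. Let $\ell_v\le\Lambda$ be a probability density for $T_v$ relative to the uniform law, and put $L_{m,v}(\pi)=\E[\ell_v(T_v)\mid\pi]$. Then $L_{m,v}$ is a martingale in $[0,\Lambda]$ that starts at $1$, and
\[
\sum_v\E\big(L_{m,v}(\Pi)-1\big)^2\le\Lambda^2B.
\]
The function $L_{m,v}$ does not depend on the other clients' input laws. Giving $T_v$ the density $\ell_v$ at several clients multiplies the probability of $\pi$ by the product of their factors $L_{m,v}(\pi)$.
\end{lemma}
\begin{proof}
By factorization, $L_{m,v}(\pi)=\E[F_m(\pi,X_m)\ell_v(T_v)]/\E F_m(\pi,X_m)$. This gives the last two claims. Pinsker's inequality gives $\E(L_{m,v}(\Pi)-1)^2\le\Lambda^2I(T_v;\Pi)$. By independence, $\sum_vI(T_v;\Pi)\le B$.
\end{proof}

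\begin{lemma}\label{lem:density}
Let $\xi$ be part of the inputs, and let $Z>0$. The probability that some prefix $\pi$ of $\Pi$ satisfies $\PP(\pi\mid\xi)>e^Z\PP(\pi)$ is at most $(I(\xi;\Pi)+1)/Z$.
\end{lemma}
\begin{proof}
Stop at the first such prefix, or at the end. By data processing for each fixed $\xi$, the stopped log-likelihood ratio has expectation at most $I(\xi;\Pi)$. Its negative part has expectation at most $1$, since $\log t\le t$. Apply Markov's inequality to its positive part.
\end{proof}

For $\iota\in\{\pm1\}^{D'}$, let $\cB(a\iota)$ be the product law on $\{\pm1\}^{D'}$ with mean $a\iota$. For the rest of this subsection, assume
\[
D'\le2D,\qquad0<a\le1/1600,\qquad\varrho=1-20(200a)^2\ge\tfrac12,\qquad Z=\frac{D}{200(1-\varrho)}\asymp\frac D{a^2}.
\]
The next lemma compares many independent weak observations with noisy copies of a single observation.

\begin{lemma}\label{lem:one}
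Let some clients hold independent hints $\xi_m\sim\cB(a\iota)$. Let the remaining data have a fixed product law, and write $\QQ(\pi\mid\xi)$ for the probability of a prefix given the hints. Let $\QQ^\circ$ be the transcript law when $Y$ is uniform on $\{\pm1\}^{D'}$ and, given $Y$, the hints are independent with law $\cB(200aY)$. For every prefix-free set $\cS$ and every transcript law $\mathsf R$,
\[
\E_\xi\sum_{\pi\in\cS}\min\{\QQ(\pi\mid\xi),\,e^Z\mathsf R(\pi)\}\le e^{D/100}\,\QQ^\circ(\cS)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $Y\sim\cB(\iota/200)$ and, given $Y$, let $\xi\sim\cB(200aY)$. Then $\xi\sim\cB(a\iota)$. For $F\ge0$, put $\mathsf TF(Y)=\E[F(\xi)\mid Y]$ and $\|F\|_\varrho=(\E F^\varrho)^{1/\varrho}$. We first prove the reverse hypercontractive inequality
\begin{equation}\label{eq:rh}
\E\log\mathsf TF(Y)\ge\log\|F\|_\varrho.
\end{equation}

In one coordinate, normalize $\E F=1$ and write $F=1+x(\xi-\E\xi)$. Then $|x|\le2$ and $F\le3$. With $t=200a\le1/8$, we have $\mathsf TF=1+xt(Y-\E Y)\ge1/2$. Hence $\E\log\mathsf TF\ge-x^2t^2$. Taylor's theorem on $[0,3]$ gives
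\[
F^\varrho\le1+\varrho(F-1)-\varrho(1-\varrho)(F-1)^2/18.
\]
Since $\E(F-1)^2\ge0.9x^2$, this yields $\log\|F\|_\varrho\le-(1-\varrho)x^2/20=-x^2t^2$.

In more coordinates, use induction. Let $\mathsf T'$ act on the last coordinate, and let $G(z)=\|F(\cdot,z)\|_\varrho$. Apply the induction hypothesis to $\mathsf T'F(\cdot,Y_{D'})$. The reverse Minkowski inequality gives $\|\mathsf T'F(\cdot,Y_{D'})\|_\varrho\ge\mathsf T'G(Y_{D'})$. The one-coordinate case applied to $G$ then proves~\eqref{eq:rh}.

Now let $\tilde\QQ$ be the transcript law when all hints are generated from one common $Y\sim\cB(\iota/200)$. The function $\QQ(\pi\mid\xi)$ is a product over clients. Jensen's inequality and~\eqref{eq:rh} therefore give $\tilde\QQ(\pi)\ge(\E_\xi\QQ(\pi\mid\xi)^\varrho)^{1/\varrho}$. Use $\min\{x,y\}\le x^\varrho y^{1-\varrho}$, followed by H\"older's inequality. The left side of the lemma is at most
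\[
e^{Z(1-\varrho)}\sum_{\pi\in\cS}\tilde\QQ(\pi)^\varrho\,\mathsf R(\pi)^{1-\varrho}\le e^{D/200}\,\tilde\QQ(\cS)^{1/2}.
\]
Finally, $Y$ has density at most $e^{D/100}$ relative to the uniform law, so $\tilde\QQ\le e^{D/100}\QQ^\circ$.
\end{proof}

\begin{lemma}[Cutting a link]\label{lem:cut}
Let $v$ be uniform in a set $\cC$ with $|\cC|\ge e^{D/8}$. Given $v$, each client independently holds three independent items:
\begin{itemize}
\item a hint $\xi_m\sim\cB(a\,\iota(v))$, where $\iota:\cC\to\{\pm1\}^{D'}$ is fixed;
\item independent blocks indexed by $\cC$;
\item other data, whose law does not depend on $v$.
\end{itemize}
Under $\QQ$, all blocks are uniform. Under $\PP$, block $v$ instead has a density bounded by $\Lambda=e^{D/200}$. Then every event $\mathcal A$ determined by $(v,\Pi)$ satisfies
\[
\PP(\mathcal A)\le2\QQ(\mathcal A)+\frac{I_\PP(\xi;\Pi\mid v)+1}{Z}+4M^2\sqrt B\,e^{-D/30}.
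\]
\end{lemma}
\begin{proof}
Condition on the hints and apply Lemma~\ref{lem:unread}. This gives
\[
\PP(\pi\mid\xi,v)=\QQ(\pi\mid\xi)\prod_mL_{m,v}(\pi;\xi_m).
\]
Say that client $m$ \emph{deviates} when $|L_{m,v}-1|>1/(2M)$. If no client ever deviates, the product is at most $2$. These outcomes contribute at most $2\QQ(\mathcal A)$.

Next discard the outcomes in which some prefix satisfies $\PP(\pi\mid\xi,v)>e^Z\PP(\pi\mid v)$. By Lemma~\ref{lem:density}, their probability is at most the second term of the claim.

Let $\cS_{m,v}(\xi_m)$ be the prefix-free set of prefixes at which client $m$ deviates for the first time. If $m$ is the first client to deviate, the product at that prefix is at most $2\Lambda$. So the remaining outcomes in which $m$ is first have probability at most
\[
2\Lambda\,\E_{v,\xi}\sum_{\pi\in\cS_{m,v}(\xi_m)}\min\{\QQ(\pi\mid\xi),\,e^Z\PP(\pi\mid v)\}.
\]
Replace the law of $\xi_m$ by the uniform law, at the price of a factor $(1+a)^{D'}\le e^{D/200}$. For fixed $v$ and $\xi_m$, apply Lemma~\ref{lem:one} to the other hints. By Jensen's inequality, the probability is at most
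\[
2\Lambda e^{3D/200}\Big(\E_{v,\xi_m}\QQ^\circ\big(\cS_{m,v}(\xi_m)\mid\xi_m\big)\Big)^{1/2}.
\]
In this last experiment, $v$ is independent of all the inputs, and the inputs are independent given $Y$ and $\xi_m$. Doob's inequality and Lemma~\ref{lem:unread} bound the expectation by $4M^2\Lambda^2B/|\cC|$. The probability is therefore at most $4M\sqrt B\,e^{D/40-D/16}$. Sum over $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Consider a successful protocol with budget $B$. We may assume $B\le(p+d)\epsilon^{-3}$. Hence $n\ge C\log(kM(B+1))$, with $C$ as large as we need. Let $\mathcal A$ be the event that the output satisfies $\phi_{v_k}(\hat x^{[k]})=1$. By Lemma~\ref{lem:instance}, $\PP(\mathcal A)\ge0.65$ in either instance. Every planted cell has density at most $2(1+\alpha)^{2n}\le e^{n/200}$.

\textbf{Step 1: choose a cheap link.} For $1\le t<k$, define the hints of link $t$ as follows, rescaled to have entries $\pm1$.
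\begin{itemize}
\item In Instance~U, they are the pointers $P^+_{t-1,v_{t-1}}$ and $P^-_{t+1,v_{t+1}}$ of all clients. Put $D=n$ and $a=\sigma$.
\item In Instance~L, they are the vectors $\xi_t$ of all clients. Put $D=n'$ and $a=\sigma^{1/s}$.
\end{itemize}
Given all the keys, the hints of different links are independent. So there is a link $t$ whose hints have conditional mutual information at most $B/(k-1)$ with $\Pi$.

\textbf{Step 2: cut the link.} We apply Lemma~\ref{lem:cut} conditionally on all keys but one, and then average. In Instance~U, the remaining key is $v_t$, and the blocks are the cells of layer $t$. In Instance~L, the remaining key is $\theta_t$, and block $\theta$ is $(P^+_{t-1,v,\theta})_v$. Let $\QQ$ be the law in which these blocks are uniform. Then
\begin{equation}\label{eq:final}
0.65\le2\QQ(\mathcal A)+\frac{B/(k-1)+1}{Z}+0.01.
\end{equation}

\textbf{Step 3: remove the rest of the path.} Let $\QQ^0$ be obtained from $\QQ$ by making every cell in layers $t,\dots,k$ uniform. Under $\QQ^0$ the inputs are independent of $v_k$, so $\QQ^0(\mathcal A)\le e^{-n/8}$.

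Let $\QQ^m$ be the law in which client $m$ has its $\QQ$-distribution and the other clients have their $\QQ^0$-distributions. Given the keys, factorization shows that the transcript likelihood ratio $\QQ/\QQ^0$ is the product of the ratios $\QQ^m/\QQ^0$. For nonnegative numbers $L_m$, we have $(1-\prod_mL_m)_+\le\sum_m(1-L_m)_+$. Therefore
\[
\mathrm{TV}(\QQ,\QQ^0)\le\sum_{m=1}^M\mathrm{TV}(\QQ^m,\QQ^0),
\]
where total variation refers to the joint law of the keys and the transcript.

To pass from $\QQ^m$ to $\QQ^0$, make client $m$'s remaining planted cells in layers $j\ge t$ uniform, in increasing order of $j$. When layer $j$ is treated, every forward pointer to $v_j$ is already uniform. Condition on the other keys. Then $v_j$ affects the inputs in only two ways: through the location of this planted cell, and, if $j<k$, through client $m$'s pointer $P^-_{j+1,v_{j+1}}$.

Condition on that pointer and replace its law by the uniform law, at the price of a factor $e^{n/200}$. Lemma~\ref{lem:unread} and the Cauchy--Schwarz inequality bound the total variation of this step by
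\[
e^{n/200}\frac1{|\cC_n|}\sum_v\E|L_{m,v}(\Pi)-1|\le e^{n/100}\sqrt{B/|\cC_n|}\le\sqrt B\,e^{-n/20}.
\]
Summing over layers and clients gives $\QQ(\mathcal A)\le e^{-n/8}+kM\sqrt B\,e^{-n/20}\le0.01$.

\textbf{Step 4: conclude.} By~\eqref{eq:final}, $B\ge ckZ\ge ckD/a^2$. Since $k\asymp1/\epsilon$ and $\sigma\asymp\epsilon$, Instance~U gives $B\ge cp\epsilon^{-3}$. If $d\ge p$, Instance~L gives $B\ge cd\epsilon^{-1-2/s}$. If $d<p$, this second bound follows from the first. Hence $B\ge cB_s$. \qed

\subsection{Proof of Proposition~\ref{prop:once}}
Take $f^{(m)}=0$ and $g^{(m)}=\|y\|^2/2-\langle\xi_m,y\rangle$. Here $\theta$ is uniform in $\cC_d$, and the $\xi_m$ are independent sign vectors with mean $5\epsilon\theta$. With probability $0.99$ we have $\|y_0-5\epsilon\theta\|\le\epsilon$. In that case, an $\epsilon$-accurate output determines $\theta$ by nearest-neighbor decoding.

Apply Lemmas~\ref{lem:density} and~\ref{lem:one} conditionally on $\theta$, with $D=d$ and $a=5\epsilon$. Let $\cS_\theta$ be the set of complete transcripts that decode to $\theta$. These sets are disjoint, and $\QQ^\circ$ does not depend on $\theta$. Hence
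\[
0.65\le(B+1)/Z+e^{d/100}|\cC_d|^{-1/2},
\]
which gives $B\ge cd\epsilon^{-2}$. \qed

\section{Useful Propositions}
\begin{proposition}\label{prop:tools}
We use the following published results.
\begin{itemize}
\item[(a)] (Gaussian concentration and Dudley's inequality; see~\cite{vershynin}.) If $G\sim\mathcal N(0,\tau^2I)$ and $F$ is a real-valued $1$-Lipschitz function, then $\PP(F(G)-\E F(G)\ge t)\le e^{-t^2/(2\tau^2)}$. Suppose a centered process $Z_x$, indexed by a subset of a ball of constant radius in $\R^N$, has increments with subgaussian norm at most $\tau\|x-x'\|$. Then $\E\sup_xZ_x\le C\tau\sqrt N$.
\item[(b)] (Pinelis~\cite{pinelis}.) If $d_i$ are martingale differences in a Hilbert space with $\|d_i\|\le a_i$, then $\PP(\|\sum_id_i\|\ge t)\le2\exp(-t^2/(2\sum_ia_i^2))$.
\item[(c)] (Poisson functional representation~\cite{lielgamal}.) Suppose two parties share independent samples $Y_1,Y_2,\dots$ from a law $\mathsf Q$. A sender who knows $\mathsf P\ll\mathsf Q$ can choose a random index $N$ such that $Y_N\sim\mathsf P$ exactly and $\E\log N\le\mathrm{KL}(\mathsf P\|\mathsf Q)+O(1)$. A universal prefix code therefore transmits $N$ with $O(1+\mathrm{KL}(\mathsf P\|\mathsf Q))$ bits in expectation.
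\item[(d)] (Bun and Steinke~\cite{bun}.) Adding $\mathcal N(0,\tau^2I)$ noise to a query of Euclidean sensitivity $S$ is zero-concentrated private with parameter $S^2/(2\tau^2)$. These parameters add under adaptive composition.
\end{itemize}
\end{proposition}

\end{document}
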